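# Linear-Quadratic Hybrid Games with Two Fast Timers: Rational Locking of the Critical Clock Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic zero-sum hybrid game in which each player jumps on its own periodic timer, and we ask for which ratios of the two periods a feedback saddle point exists. The state weights at jumps are positive definite. The ratio ranges over a compact interval on which the attack-free jump dynamics are uniformly stabilizable. In any state dimension, for every attenuation level outside a compact set of measure zero and all sufficiently fast timers, the ratios in question form a finite union of closed intervals whose endpoints inside the range are rational. At the other ratios, the attacker can make the cost arbitrarily large. The intervals do not depend on the flow data, and they do not move under small perturbations of the jump data. For scalar games with nonzero jump coefficients, the optimal attenuation level of the jump dynamics is discontinuous at every rational ratio, with at most one exception. In a security example, an arbitrarily small clock drift more than squares this level.

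## 1. Introduction

### 1.1 Background

Hybrid systems combine continuous flow with jumps caused by impacts, resets, or expiring timers [2]. Leudo and Sanfelice [1] formulate two-player zero-sum games for such systems and give sufficient conditions for a saddle point. Their formulation gives each player its own jump set and jump map [1, Definition 3.1]. In their linear-quadratic application, however, a single timer triggers the jumps of both players. A saddle point is then obtained whenever a hybrid Riccati equation has a solution [1, Proposition 6.1].

A controller and an attacker have no reason to share a timer. With two timers, the jumps interleave in a pattern that depends on the arithmetic of the ratio of the periods. The pattern is aperiodic when that ratio is irrational. This raises the question of which ratios the controller can tolerate.

Control with two rates has been studied for commensurate rates in [3], and for asynchronous sampling and holding in [4, 5]. These works design a controller for given rates. Sampling schedules are compared in [6], and disturbance attenuation along switching sequences is characterized by matrix inequalities on finite paths in [7]. To our knowledge, the structure of the set of tolerable ratios has not been examined.

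### 1.2 Contribution and Applications

Let $T_1$ and $T_2$ be the periods of the controller $P_1$ and of the attacker $P_2$. The number

$$\alpha:=\frac{T_1}{T_1+T_2}$$

is the long-run share of jumps that belong to $P_2$. It is rational exactly when $T_1/T_2$ is.

Averaging suggests that the tolerable values of $\alpha$ should end where two mean rates balance. Such a point would typically be irrational and would move with the data. We show that the typical behavior is the opposite. The contributions, all for positive definite state weights at jumps, are the following.

- Theorem 4.1 treats any state dimension, on a compact range of $\alpha$ over which the attack-free jump dynamics are uniformly stabilizable. For almost every attenuation level and sufficiently fast timers, the outcome of the game changes only at finitely many rational values of $\alpha$. These values are insensitive to the flow data and to small errors in the jump data.
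- Proposition 4.3, the main estimate, shows under the same stabilizability assumption that blocks of $L$ consecutive jumps determine the optimal attenuation level of the jump dynamics up to $O(L^{-2})$.
- Theorem 5.1 shows that, in scalar games with nonzero jump coefficients, this level is discontinuous at every rational $\alpha$, with at most one exception.
- Section 6 solves a security example, which also shows that "almost every level" cannot be improved to "all but countably many."

Related phenomena are known for quasicrystals and for joint spectral radii. They are discussed in Section 7.

### 1.3 Notation

We write $|z|_Q^2:=z^\top Qz$. A quadratic form is identified with its symmetric matrix, and $\preceq$, $\prec$ denote the semidefinite and definite orders. A *word* is a finite string over $\{1,2\}$. A *factor* of a word or sequence is a block of consecutive letters. One-sided limits of $f$ at $r$ are denoted by $f(r\pm)$.

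## 2. Preliminaries

### 2.1 Hybrid Systems with Two Timers

The state is $x=(x_p,\tau)$, with $x_p\in\mathbb R^n$ and $\tau=(\tau_1,\tau_2)$ in

$$\Theta:=([0,T_1]\times[0,T_2])\setminus\{(0,T_2)\}.$$

The dynamics are

$$
\begin{cases}
\dot x_p=A_Cx_p+B_{C1}u_{C1}+B_{C2}u_{C2},\quad \dot\tau=(1,1) & \tau\in\Theta,\\
x_p^+=A_1x_p+B_1u_{D1},\quad \tau^+=(0,\tau_2) & \tau_1=T_1,\ \tau_2<T_2,\\
x_p^+=A_2x_p+B_2u_{D2},\quad \tau^+=(\tau_1,0) & \tau_2=T_2 .
\end{cases}\tag{1}
$$

If both timers expire together, $P_2$ jumps first, so the point $(0,T_2)$ is never reached. Solutions $\phi$ are understood as in [1, 2], with measurable and locally essentially bounded inputs.

The inputs do not affect the timers. The initial value of $\tau$ therefore fixes the hybrid time domain $\bigcup_{j\ge0}[t_j,t_{j+1}]\times\{j\}$, and

$$h_j:=t_{j+1}-t_j\le\min\{T_1,T_2\}.$$

*Stage $j$* consists of the flow on $[t_j,t_{j+1}]$ and the jump that ends it. The owner of that jump is denoted by $\omega_j\in\{1,2\}$.

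### 2.2 The Order of the Jumps

For a word $\sigma$ of length $L$, let $s_k$ be the number of 2's among its first $k$ letters. For $\alpha\in(0,1)$, let $\mathcal L(\alpha)$ be the set of words satisfying

$$|s_k-s_l-(k-l)\alpha|<1\qquad\text{for all }0\le l<k\le L.\tag{2}$$

Define $O(\sigma):=\{\alpha\in(0,1):\sigma\in\mathcal L(\alpha)\}$. The next lemma collects classical facts about mechanical words [8, 9]. A proof is included in the Appendix.

**Lemma 2.1 (Jump words).**

1) *There is $\beta\in[0,1)$, determined by the initial timers, such that*
$$\omega_j=1+\lfloor\beta+(j+1)\alpha\rfloor-\lfloor\beta+j\alpha\rfloor .\tag{3}$$
2) *For each $\beta$, the set of factors of $(\omega_j)_{j\ge0}$ is $\mathcal L(\alpha)$. The same holds for the extension of (3) to $j\in\mathbb Z$.*
3) *If $\sigma$ has length $L$, then $O(\sigma)$ is empty or is an open interval whose endpoints are fractions with denominators at most $L$.*

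## 3. Zero-Sum Hybrid Games with Two Timers

### 3.1 Game Formulation

Player $P_i$ selects $u_i=(u_{Ci},u_{Di})$ and observes the whole state, including both timers. Given an attenuation level $\gamma>0$, the stage costs are

$$L_C=|x_p|_{Q_C}^2+|u_{C1}|^2-\gamma^2|u_{C2}|^2,$$

$$L_D=\begin{cases}|x_p|_{Q_1}^2+|u_{D1}|^2&\text{at a jump of }P_1,\\ |x_p|_{Q_2}^2-\gamma^2|u_{D2}|^2&\text{at a jump of }P_2.\end{cases}$$

Throughout, $Q_C\succeq0$ and $Q_1,Q_2\succ0$, and we fix $\rho>0$ with $Q_1,Q_2\succeq\rho I$. We call $(A_C,B_{C1},B_{C2},Q_C)$ the *flow data* and $(A_i,B_i,Q_i)_{i=1,2}$ the *jump data*.

Let $\mathcal J_N$ be the cost accumulated over stages $0,\dots,N-1$. Given a terminal cost $q$, player $P_1$ minimizes and player $P_2$ maximizes

$$\mathcal J:=\limsup_{N\to\infty}\big(\mathcal J_N+q(\phi(t_N,N))\big).$$

### 3.2 Equilibrium Solution Concept

**Definition 3.1 (Solvable and lost games).** The game is *solvable* if there are a function $V(x)=x_p^\top X(\tau)x_p$, with $X$ bounded and positive semidefinite, and state-feedback laws $\kappa_1,\kappa_2$, linear in $x_p$, such that the following hold from every initial state $\xi$.

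1) For all $N$ and all inputs of the opponent,
$$\mathcal J_N+V(\phi(t_N,N))\ \begin{cases}\le V(\xi)&\text{if }P_1\text{ plays }\kappa_1,\\ \ge V(\xi)&\text{if }P_2\text{ plays }\kappa_2.\end{cases}$$
2) For each $\varepsilon>0$, some time-varying linear feedback of $P_2$ guarantees $\liminf_N\mathcal J_N\ge V(\xi)-\varepsilon$ against every input of $P_1$.

The game is *lost* if, for every $\xi$ and every $R>0$, player $P_2$ has a causal strategy, acting only at its jumps, that guarantees $\liminf_N\mathcal J_N\ge R$ against every input of $P_1$.

Item 1 makes $(\kappa_1,\kappa_2)$ a pure feedback saddle point for $q=V$, which is the terminal cost chosen in [1, Proposition 6.1]. Items 1 and 2 together show that $V$ is also the value for $q=0$. A lost game has no finite value for any $q\ge0$.

### 3.3 Problem Statement

*Problem ($\diamond$):* Given the data and $\gamma$, determine the pairs $(T_1,T_2)$ for which the game is solvable.

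Set $\mu:=\gamma^{-2}$, $S_1:=B_1B_1^\top$, and $S_2:=-\mu B_2B_2^\top$. We allow $\mu=0$, which means that no attack takes place. For $X\succeq0$, define the Riccati maps

$$\mathcal R_i(X):=Q_i+A_i^\top X(I+S_iX)^{-1}A_i,$$

where $\mathcal R_2(X)$ is *defined* only if $\mu B_2^\top XB_2\prec I$.

The form $x_p^\top\mathcal R_i(X)x_p$ is the minimum ($i=1$) or maximum ($i=2$) over $u_{Di}$ of $L_D+|x_p^+|_X^2$; see [10]. Hence $\mathcal R_i(X)\succeq Q_i$, and $\mathcal R_i$ is continuous and nondecreasing in $(X,\mu)$. Its domain is relatively open, and decreasing $X$ or $\mu$ keeps a point in the domain. For $X\succ0$, the map is defined exactly when $X^{-1}+S_i\succ0$, and then

$$\mathcal R_i(X)=Q_i+A_i^\top(X^{-1}+S_i)^{-1}A_i.\tag{4}$$

For $\sigma=\sigma_0\cdots\sigma_{L-1}$, let $\mathcal R_\sigma:=\mathcal R_{\sigma_0}\circ\cdots\circ\mathcal R_{\sigma_{L-1}}$. The word $\sigma$ is *admissible at $\gamma$* if $\mathcal R_\sigma(0)$ is defined. By the properties above, factors of admissible words are admissible. Moreover, the levels at which $\sigma$ is admissible form an open half-line $(\gamma(\sigma),\infty)$ with $0\le\gamma(\sigma)<\infty$.

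**Definition 3.2 (Critical level).**

$$\gamma_L(\alpha):=\max\{\gamma(\sigma):\sigma\in\mathcal L(\alpha)\text{ of length }L\},\qquad \gamma^*(\alpha):=\sup_L\gamma_L(\alpha).$$

These functions depend only on the jump data. We work on a compact interval $\mathcal I\subset(0,1)$, possibly a single point, under the following condition.

**Assumption 3.3 (Uniform stabilizability without attack).** There is $c>0$ such that, at $\mu=0$, we have $\mathcal R_\sigma(0)\preceq cI$ for all $\alpha\in\mathcal I$ and $\sigma\in\mathcal L(\alpha)$.

The assumption holds on every $\mathcal I$ if $B_1$ has rank $n$, because $\mathcal R_1$ is then bounded and, by (2), runs of 2's have bounded length. It also holds if some gain $K_1$ and some induced norm satisfy $\|A_1+B_1K_1\|^{1-\alpha}\|A_2\|^\alpha<1$ on $\mathcal I$.

## 4. Rational Locking of the Critical Ratios

The following result solves Problem ($\diamond$) for fast timers and almost every level.

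**Theorem 4.1 (Rational locking).** *Suppose that Assumption 3.3 holds, and let $\mathcal E$ be the closure of $\gamma^*(\mathcal I)$.*

1) *The set $\mathcal E$ is compact and has Lebesgue measure zero.*
2) *For each positive $\gamma\notin\mathcal E$, the set*
$$\mathcal W:=\{\alpha\in\mathcal I:\gamma^*(\alpha)<\gamma\}$$
*is a finite, possibly empty, union of closed intervals, which may be single points. Their endpoints in the interior of $\mathcal I$ are rational.*
3) *For each such $\gamma$ and any flow data, there is $\bar T>0$ such that, whenever $\alpha\in\mathcal I$ and $\min\{T_1,T_2\}\le\bar T$, the game is solvable if $\alpha\in\mathcal W$ and lost if $\alpha\notin\mathcal W$. If the flow data are zero, no bound on the periods is needed.*
4) *Item 3 remains true, with the same set $\mathcal W$ and a common $\bar T$, when $\gamma$ and the jump data are replaced by any sufficiently close values.*

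Thus, near the origin of the $(T_1,T_2)$ plane and within the given range of ratios, the solvable region is exactly a finite union of sectors. The rays that separate it from the lost region have rational slopes. The flows influence only $\bar T$.

Taking $\mathcal I=\{\alpha\}$ shows that $\gamma^*(\alpha)$ is the optimal attenuation level of the game with zero flow data.

### 4.1 Proof of Theorem 4.1

We need three auxiliary results. The first expresses Riccati inequalities through the following quadratic form in $(z,\zeta)\in\mathbb R^n\times\mathbb R^n$:

$$M_i^\mu(Y,Y')(z,\zeta):=|z-A_i^\top\zeta|^2_{Q_i^{-1}}+\zeta^\top(Y'+S_i)\zeta-z^\top Yz.$$

This form is jointly affine in $(Y,Y',\mu)$.

**Lemma 4.2 (Affine form of the Riccati inequality).** *Let $Y,Y'\succ0$.*

1) *If $Y^{-1}=\mathcal R_i(Y'^{-1})$, then $M_i^\mu(Y,Y')\succeq0$.*
2) *If $M_i^\mu(Y,Y')\succeq\eta I$ with $\eta>0$, then $\mathcal R_i(Y'^{-1})$ is defined and $\mathcal R_i(Y'^{-1})\preceq(Y+\eta I)^{-1}$.*

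**Proof.** If $Y'+S_i\succ0$, then (4) and the matrix inversion lemma give

$$\min_\zeta M_i^\mu(Y,Y')(z,\zeta)=z^\top\big(\mathcal R_i(Y'^{-1})^{-1}-Y\big)z.$$

This proves item 1. In item 2, the choice $z=A_i^\top\zeta$ yields $Y'+S_i\succeq\eta I$. The same identity then applies and gives the bound. ∎

The second result glues finite-horizon Riccati solutions into a solution of a strict inequality along the whole jump sequence. It adapts the IMS localization formula for Schrödinger operators [11, Theorem 3.2].

**Proposition 4.3 (Gluing with quadratic loss).** *Under Assumption 3.3, there is $K>0$ with the following property. Let $\alpha\in\mathcal I$, $L\ge2$, and*

$$\gamma^2>(1+K/L^2)\,\gamma_L(\alpha)^2 .$$

*Then, along every sequence (3), there are matrices $Y_j$ such that*

$$0\prec Y_j\preceq\rho^{-1}I,\qquad M^\mu_{\omega_j}(Y_j,Y_{j+1})\succeq\frac{1}{L^2+K}\,I\qquad\text{for all }j.\tag{5}$$

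*Consequently,*

$$\gamma_L(\alpha)^2\le\gamma^*(\alpha)^2\le(1+K/L^2)\,\gamma_L(\alpha)^2.\tag{6}$$

**Proof.** *Step 1: a strict solution without attack.* Take $\mu=0$. Let $\rho I\preceq X'\preceq cI$ and $X=\mathcal R_i(X')$. Then

$$M_i^0(\tfrac12X^{-1},\tfrac12X'^{-1})=\tfrac12M_i^0(X^{-1},X'^{-1})+\tfrac12M_i^0(0,0).$$

Both forms on the right are nonnegative. Suppose that both vanish at $(z,\zeta)$. The second gives $z=A_i^\top\zeta$. The first has zero gradient in $\zeta$ there, which now reads $(X'^{-1}+S_i)\zeta=0$. Hence $\zeta=z=0$.

The form on the left is therefore positive definite. By compactness, it is bounded below by $\epsilon I$ for some $\epsilon>0$ independent of $i$ and $X'$.

Still at $\mu=0$, the matrices $\mathcal R_{\omega_j\cdots\omega_N}(0)$ increase with $N$ to a limit $\bar X_j$. These limits satisfy $\rho I\preceq\bar X_j\preceq cI$ and $\bar X_j=\mathcal R_{\omega_j}(\bar X_{j+1})$. With $Z_j:=\frac12\bar X_j^{-1}$, we obtain

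$$0\prec Z_j\preceq\rho^{-1}I,\qquad M^0_{\omega_j}(Z_j,Z_{j+1})\succeq\epsilon I.\tag{7}$$

Define

$$b:=\frac{\pi^2}{2}\max_i\|A_iQ_i^{-1}\|_2,\qquad K:=\frac{b+1}{\epsilon},\qquad \lambda:=\frac K{L^2}.$$

*Step 2: gluing.* Let $\bar\mu:=(1+\lambda)\gamma^{-2}$. By hypothesis and Lemma 2.1, every window $\omega_m\cdots\omega_{m+L-1}$, $m\in\mathbb Z$, is admissible at the level $\bar\mu^{-1/2}$. At this level, set

$$Y_j^m:=\mathcal R_{\omega_j\cdots\omega_{m+L-1}}(0)^{-1}\quad\text{for }m\le j\le m+L-1,$$

and set $Y^m_j:=0$ for all other $j$.

Let $\chi_k:=\sqrt{2/L}\,\sin(\pi k/L)$ for $0\le k\le L$, and $\chi_k:=0$ otherwise. Then

$$\sum_k\chi_k^2=1,\qquad\sum_k\chi_k\chi_{k+1}=\cos(\pi/L).\tag{8}$$

Fix $j$ and write $i=\omega_j$. For every $m$, with $k=j-m$,

$$M_i^{\bar\mu}(Y_j^m,Y_{j+1}^m)(\chi_kz,\chi_{k+1}\zeta)\ge0.\tag{9}$$

For $0\le k\le L-2$, this is item 1 of Lemma 4.2. For $k=L-1$, we have $\chi_{k+1}=0$ and $Y_j^m=Q_i^{-1}$, so the left side is zero. For all other $k$, both weights vanish.

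Put $\hat Y_j:=\sum_m\chi_{j-m}^2Y_j^m$, so that $0\preceq\hat Y_j\preceq\rho^{-1}I$. Summing (9) over $m$ and using (8) gives

$$M_i^{\bar\mu}(\hat Y_j,\hat Y_{j+1})(z,\zeta)+2\big(1-\cos(\pi/L)\big)\,z^\top Q_i^{-1}A_i^\top\zeta\ge0 .$$

Since $2(1-\cos(\pi/L))\le\pi^2/L^2$, it follows that

$$M_i^{\bar\mu}(\hat Y_j,\hat Y_{j+1})\succeq-\frac b{L^2}I.\tag{10}$$

*Step 3: absorbing the error.* Let $Y_j:=(\hat Y_j+\lambda Z_j)/(1+\lambda)$. We have $\mu=\gamma^{-2}=\bar\mu/(1+\lambda)$. Affinity of the form, (7), and (10) yield

$$M^\mu_{\omega_j}(Y_j,Y_{j+1})\succeq\frac{\lambda\epsilon-b/L^2}{1+\lambda}I=\frac1{L^2+K}I.$$

This proves (5).

By item 2 of Lemma 4.2 and backward induction, each $\mathcal R_{\omega_j\cdots\omega_N}(0)$ is defined at level $\gamma$ and is bounded by $Y_j^{-1}$. Thus $\gamma^*(\alpha)\le\gamma$, which proves (6). ∎

A *Farey interval* is an open interval $J$ with endpoints $k/d$ and $k'/d'$ such that $|k'd-kd'|=1$. Its length is $|J|=1/(dd')$. We write $\ell(J):=d+d'$.

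Every fraction in $J$ has denominator at least $\ell(J)$. Indeed, a fraction in $J$ with denominator $p$ lies at distance at least $1/(pd)$ and $1/(pd')$ from the two endpoints, and these distances add up to $1/(dd')$.

**Lemma 4.4 (Unbalanced Farey partitions).** *For each $\varepsilon>0$, the interval $(0,1)$ can be split into finitely many points and Farey intervals $J$ with $\ell(J)\ge3$ such that $\sum_J\ell(J)^{-2}<\varepsilon$.*

**Proof.** Fix an integer $m\ge1$. Given a Farey interval $J$, label its endpoints so that $d\le d'$. The points $(k'+ik)/(d'+id)$, $1\le i\le m$, split $J$ into $m+1$ Farey intervals.

The piece $J_0$ adjacent to $k/d$ has denominators $d$ and $d'':=d'+md$, where $(m+1)d\le d''\le(m+1)d'$. Hence

$$|J_0|\ge\frac{|J|}{m+1},\qquad \ell(J_0)^{-2}\le\frac d{d''}|J_0|\le\frac{|J_0|}{m+1}.$$

Start with $J=(0,1)$, keep $J_0$, and repeat the construction on the other pieces. After $l$ rounds, the kept intervals contribute at most $1/(m+1)$ to the sum. The remaining intervals have total length at most $(m/(m+1))^l$, and each satisfies $\ell(J)^{-2}\le|J|$. Choose $m$ large and then $l$ large. ∎

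We now prove the four items of Theorem 4.1, treating the two halves of item 3 separately.

**a) The exceptional set.** By (6) with $L=2$, the number $\Gamma:=\sup_{\mathcal I}\gamma^*$ is finite, so $\mathcal E$ is compact. With $K':=K\Gamma/2$, we have on $\mathcal I$

$$\gamma_L\le\gamma^*\le(1+K/L^2)^{1/2}\gamma_L\le\gamma_L+K'/L^2\qquad(L\ge2).\tag{11}$$

Let $J$ be an interval from Lemma 4.4, and take $L=\ell(J)-1\ge\ell(J)/2$. By item 3 of Lemma 2.1, $\gamma_L$ is constant on $J$. By (11), the set $\gamma^*(J\cap\mathcal I)$ lies in a closed interval of length $4K'\ell(J)^{-2}$.

Therefore $\gamma^*(\mathcal I)$ is covered by finitely many points and closed intervals of total length at most $4K'\varepsilon$. This cover is closed, so it contains $\mathcal E$. Item 1 follows.

**b) The set $\mathcal W$.** Let $\delta>0$ be the distance from $\gamma$ to $\mathcal E$, and fix $L\ge2$ with $K'/L^2<\delta$. By (11),

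$$\begin{aligned}(1+K/L^2)^{1/2}\gamma_L(\alpha)&<\gamma&&\text{for }\alpha\in\mathcal W,\\ \gamma_L(\alpha)&>\gamma&&\text{for }\alpha\in\mathcal I\setminus\mathcal W.\end{aligned}\tag{12}$$

Let $\mathcal B$ be the finite set of words $\sigma$ of length $L$ with $\gamma(\sigma)>\gamma$. Then

$$\mathcal W=\mathcal I\setminus\bigcup_{\sigma\in\mathcal B}O(\sigma),\tag{13}$$

and item 2 follows from Lemma 2.1.

**c) The game is solvable on $\mathcal W$.** Let $\mathcal F_h(X_0)$ be the value at time $h$ of the solution from $X_0$ of

$$\dot X=Q_C+XA_C+A_C^\top X-X\big(B_{C1}B_{C1}^\top-\mu B_{C2}B_{C2}^\top\big)X.\tag{14}$$

Where defined, $\mathcal F_h$ preserves order and positive semidefiniteness. Indeed, the difference of two solutions satisfies a homogeneous Lyapunov differential equation, and each solution satisfies one with forcing term $Q_C\succeq0$.

Set $\eta:=1/(L^2+K)$ and $\eta':=\eta\rho^2/(1+\eta\rho)$. Choose $\bar T>0$ so that $\mathcal F_h(X)$ is defined and

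$$\|\mathcal F_h(X)-X\|_2\le\eta'\qquad\text{whenever }0\le h\le\bar T,\ \ 0\preceq X\preceq\eta^{-1}I.\tag{15}$$

This choice does not depend on $\alpha$ or on the initial timers.

Fix $\alpha\in\mathcal W$ and $\tau\in\Theta$. By (12), Proposition 4.3 supplies matrices $Y_j$ satisfying (5). Define

$$X_N^N:=0,\qquad X_j^N:=\mathcal F_{h_j}\big(\mathcal R_{\omega_j}(X_{j+1}^N)\big)\quad(0\le j<N).$$

Suppose that $0\preceq X_{j+1}^N\preceq Y_{j+1}^{-1}$. Then Lemma 4.2 and $Y_j\preceq\rho^{-1}I$ give

$$\mathcal R_{\omega_j}(X^N_{j+1})\preceq(Y_j+\eta I)^{-1}\preceq Y_j^{-1}-\eta'I.$$

The middle term is at most $\eta^{-1}I$, so (15) applies. By backward induction, all $X_j^N$ are defined and positive semidefinite, and they are bounded above by both $Y_j^{-1}$ and $(\eta^{-1}+\eta')I$.

These matrices increase with $N$. Their limits satisfy $X_j\preceq Y_j^{-1}$, so they remain in the domains of the maps, and

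$$X_j=\mathcal F_{h_j}(\mathcal R_{\omega_j}(X_{j+1})).$$

Put $X(\tau):=X_0$. The same construction, started from the timer value at $(t,j)$, gives

$$X(\tau(t,j))=\mathcal F_{t_{j+1}-t}\big(\mathcal R_{\omega_j}(X_{j+1})\big).$$

Thus $X$ solves (14) in reverse time along flows. At a jump of $P_i$, it satisfies $X(\tau)=\mathcal R_i(X^+)$, where $X^+:=X(\tau^+)$.

At the jumps of $P_1$ and $P_2$, respectively, the matrices

$$H_1:=I+B_1^\top X^+B_1,\qquad H_2:=\gamma^2I-B_2^\top X^+B_2$$

are positive definite. Define $\kappa_i=(\kappa_{Ci},\kappa_{Di})$ by

$$\begin{aligned}\kappa_{C1}&=-B_{C1}^\top X(\tau)x_p,&\kappa_{D1}&=-H_1^{-1}B_1^\top X^+A_1x_p,\\ \kappa_{C2}&=\mu B_{C2}^\top X(\tau)x_p,&\kappa_{D2}&=H_2^{-1}B_2^\top X^+A_2x_p.\end{aligned}$$

With $V=x_p^\top X(\tau)x_p$, completion of squares gives

$$\begin{aligned}L_C+\tfrac d{dt}V&=|u_{C1}-\kappa_{C1}|^2-\gamma^2|u_{C2}-\kappa_{C2}|^2&&\text{along flows},\\ L_D+V(x^+)-V(x)&=(-1)^{i+1}|u_{Di}-\kappa_{Di}|_{H_i}^2&&\text{at a jump of }P_i.\end{aligned}$$

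Integrating and summing along a solution, as in [1, Proposition 4.2], proves item 1 of Definition 3.1. No regularity of $X$ across different flow lines is needed.

For item 2 of the definition, let $P_2$ use the feedback built from $X^N_j$ during the first $N$ stages and zero input afterwards. The same identities give $\mathcal J_N\ge\xi_p^\top X_0^N\xi_p$, and all later stage costs are nonnegative. This lower bound tends to $V(\xi)$ as $N\to\infty$.

**d) The game is lost outside $\mathcal W$.** Let $\sigma\in\mathcal B$ and $\gamma':=\gamma(\sigma)>\gamma$. In this step, all maps $\mathcal R_i$ are taken at level $\gamma'$.

The word $\sigma$ is not admissible at $\gamma'$. It therefore has a suffix $2\sigma'$ such that $\sigma'$ is admissible and, for some unit vector $e$,

$$e^\top B_2^\top\mathcal R_{\sigma'}(0)B_2e\ge\gamma'^2>\gamma^2.$$

Let $\tilde{\mathcal F}_h$ be the flow map of (14) with $B_{C2}$ replaced by zero. Let $\tilde X$ be obtained from $\mathcal R_{\sigma'}(0)$ by replacing each $\mathcal R_i$ with $\tilde{\mathcal F}_h\circ\mathcal R_i$, each with its own $h\in[0,\bar T]$. Since $\mathcal B$ is finite, we can decrease $\bar T$ so that every such $\tilde X$ is defined and satisfies

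$$\tilde X\succeq0,\qquad e^\top B_2^\top\tilde XB_2e>\gamma^2.\tag{16}$$

Now let $\alpha\in\mathcal I\setminus\mathcal W$. By (13) and Lemma 2.1, some $\sigma\in\mathcal B$ occurs in the jump sequence, whatever the initial timers. Fix one occurrence and form $\tilde X$ with the actual flow durations. Player $P_2$ sets $u_{C2}\equiv0$ and proceeds as follows.

- It applies zero input before the first jump of the block $2\sigma'$.
- At that jump it applies $u_{D2}=\pm se$, with the sign chosen so that $u_{D2}^\top B_2^\top\tilde XA_2x_p\ge0$.
- During the stages of $\sigma'$, it uses the maximizing jump feedback of the recursion that defines $\tilde X$.
- Afterwards it applies zero input.

Completion of squares shows that the stages of $\sigma'$ cost at least $|A_2x_p\pm sB_2e|^2_{\tilde X}$ at level $\gamma'$. They cost at least as much at the smaller level $\gamma$. All stage costs incurred without attack are nonnegative. Hence, for all large $N$ and every input of $P_1$,

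$$\mathcal J_N\ge s^2\big(e^\top B_2^\top\tilde XB_2e-\gamma^2\big).$$

By (16), the right side is unbounded in $s$, so the game is lost.

With zero flow data, $\mathcal F_h$ and $\tilde{\mathcal F}_h$ are the identity, and steps c) and d) need no bound on $h$. This completes item 3.

**e) Perturbations.** Keep the matrices $Y_j$ of the nominal data. A change in $\gamma$ and the jump data changes $M_i^\mu(Y,Y')$ by a form that does not depend on $(Y,Y')$. For small changes, (5) therefore holds with $\eta/2$ in place of $\eta$, uniformly in $\alpha\in\mathcal W$, $\tau$, and $j$. Step c) then applies with a common $\bar T$.

Step d) uses finitely many strict inequalities, and these persist as well. This proves item 4. ∎

**Remark 4.5 (Finite computation of $\mathcal W$).** For $\gamma\notin\mathcal E$, increase $L$ until $\gamma$ lies in none of the finitely many intervals $[\gamma_L(\alpha),(1+K/L^2)^{1/2}\gamma_L(\alpha)]$, $\alpha\in\mathcal I$. Then (13) gives $\mathcal W$ exactly. The search ends once $L^2>K'/\delta$, and the final $L$ bounds the denominators of the critical values of $\alpha$.

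**Remark 4.6 (Need for stabilizability).** Take $n=1$, $A_1=1/2$, $A_2=3$, $B_1=B_2=0$, and zero flow data. For every $\gamma$, the state cost from $x_p\ne0$ is finite exactly when $\alpha<\log2/\log6$. This threshold is irrational, so Assumption 3.3 cannot be dropped.

## 5. Discontinuities of the Critical Level

Under Assumption 3.3, Lemma 2.1 and (11) show that $\gamma^*$ is a uniform limit of lower semicontinuous step functions with rational breakpoints. It is therefore lower semicontinuous, has one-sided limits, and is continuous at irrational points.

Since its range has measure zero, $\gamma^*$ is constant on every subinterval on which it is continuous. For nondegenerate scalar games, the discontinuities can be located.

**Theorem 5.1 (Discontinuity at the rationals).** *Let $n=1$, and let $A_1,A_2,B_1,B_2$ be nonzero. For every rational $r\in(0,1)$, with at most one exception,*

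$$\gamma^*(r)<\max\{\gamma^*(r-),\gamma^*(r+)\}.\tag{17}$$

*At an exceptional $r$, the maps $\mathcal R_1$ and $\mathcal R_2$ have a common positive fixed point at the level $\gamma^*(r)$.*

For each $\gamma$ strictly between the two sides of (17), $r$ is a boundary point of $\{\alpha:\gamma^*(\alpha)<\gamma\}$. Thus all rationals but at most one occur as critical values.

The proof uses the Christoffel tree [9, Chapter 3]. Generate pairs of words from $(1,2)$ by the rules $(u,v)\mapsto(u,uv)$ and $(u,v)\mapsto(uv,v)$. For each pair, the periodic repetition of $uv$ is the sequence (3) with $\beta=0$ and with $\alpha$ equal to the share of 2's in $uv$. Every rational in $(0,1)$ arises in this way.

**Proof.** Since $B_1\ne0$, Assumption 3.3 holds on every compact subinterval of $(0,1)$. Suppose that (17) fails. By lower semicontinuity, $\gamma^*$ is then continuous at $r$. Note that $\gamma^*(r)>0$, because $B_2\ne0$.

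In the variable $y=1/X\in[0,\infty]$, the Riccati maps become

$$\Phi_i(y)=\frac{y+S_i}{Q_i(y+S_i)+A_i^2},\qquad\Phi_i(\infty)=1/Q_i .$$

We consider them on the closed domains $y+S_i\ge0$. There they are continuous, strictly increasing, and strictly concave for finite $y$. The compositions $\Phi_\sigma$ have the same properties. A word $\sigma$ is admissible exactly when every inequality $y+S_i\ge0$ met in computing $\Phi_\sigma(\infty)$ is strict.

Fix the level $\gamma^*(r)$. Let $(u,v)$ be the pair associated with $r$, and put $w:=uv$.

*Step 1: $\Phi_w(y)\le y$ on the whole domain of $\Phi_w$.* Suppose that $\Phi_w(y)>y$. After a small increase of $y$, this remains true and all domain inequalities are strict. Both properties persist at some level below $\gamma^*(r)$.

By monotonicity, every power $w^N$ is admissible at that level. Every word in $\mathcal L(r)$ is a factor of such a power, which contradicts the definition of $\gamma^*(r)$.

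By strict concavity, it follows that $\Phi_w$ has at most one fixed point.

*Step 2: the two directions of drift.* The tree contains the pairs $(uw^{N-1},w)$ and $(w,w^{N-1}v)$ for all $N\ge1$. The shares of 2's in $uw^N$ and $w^Nv$ tend to $r$.

Hence, for fixed $N$, each of the words $w^Nuw^N$ and $w^Nvw^N$ belongs to $\mathcal L(\alpha)$ along a sequence $\alpha\to r$. By continuity of $\gamma^*$ at $r$, these words are admissible at every level above $\gamma^*(r)$. Since the domains are closed, their maps are defined at $y=\infty$ at the level $\gamma^*(r)$ itself.

In particular, $\Phi_w^N(\infty)$ decreases to a fixed point $y^*$ of $\Phi_w$. Passing to the limit shows that the orbits of $\Phi_u(y^*)$ and $\Phi_v(y^*)$ under $\Phi_w$ are defined for all iterations.

By Step 1, such an orbit is nonincreasing. It converges to a fixed point, which must be $y^*$. Therefore

$$\Phi_u(y^*)\ge y^*,\qquad\Phi_v(y^*)\ge y^*.$$

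Since $\Phi_u(\Phi_v(y^*))=y^*$ and the maps are strictly increasing, both inequalities are equalities.

*Step 3: return to the root of the tree.* If the maps of a pair $(u',u'v')$ or $(u'v',v')$ both fix $y^*$, then so do $\Phi_{u'}$ and $\Phi_{v'}$. In the first case, this uses injectivity of $\Phi_{u'}$. By induction,

$$\Phi_1(y^*)=\Phi_2(y^*)=y^*.$$

The map $\Phi_1$ does not depend on the level. It is strictly concave with $\Phi_1(0)>0$. Thus $y^*$ is its only fixed point, $y^*>0$, and $0<\Phi_1'(y^*)<1$. The equation $\Phi_2(y^*)=y^*$ then determines $\mu$. In particular, $y^*$ and $\mu$ do not depend on $r$.

Finally, $y^*+S_2>0$, so $y^*$ is interior to the domain of $\Phi_w$. Step 1 forces $\Phi_w'(y^*)=1$, that is,

$$(1-r)\log\Phi_1'(y^*)+r\log\Phi_2'(y^*)=0.$$

At most one $r$ satisfies this equation. ∎

## 6. Application: A Jumps-Actuated Security Game

Let $n=1$, $A_1=A_2=a$ with $|a|>1$, and $B_i=Q_i=1$. Every jump amplifies the state by the same factor, and its owner adds an input.

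**Proposition 6.1 (A complete staircase).** *For these data, $\gamma^*$ is strictly increasing and left continuous on $(0,1)$, with a jump at every rational. Its increase over any compact interval is the sum of its jumps there. Moreover,*

$$\gamma^*(\tfrac12)=\sqrt{1+a^2},\qquad\gamma^*(\tfrac12+)=\mu_+^{-1/2}>1+a^2,$$

*where $\mu_+$ is the root in $(0,1)$ of $\mu^3-\mu^2-(1+a^2)^2\mu+1=0$.*

**Proof.** Let $g(z):=z/(|z|+a^2)$, with $g(\infty)=1$. This is a strictly increasing contraction on $\mathbb R$. Extend the maps of Section 5 by

$$\Phi_1(y)=g(y+1),\qquad\Phi_2(y)=g(y-\mu).$$

A word is admissible exactly when $\Phi_{\sigma'}(\infty)>0$ for each of its nonempty suffixes $\sigma'$.

We have $\Phi_2\le\Phi_1$. We also have $\Phi_2\circ\Phi_1\le\Phi_1\circ\Phi_2$, because $g(y+1)-g(y-\mu)\le1+\mu$.

Suppose that $\sigma$ and $\tilde\sigma$ have equal length, and that each prefix of $\tilde\sigma$ contains at least as many 2's as the corresponding prefix of $\sigma$. Then $\tilde\sigma$ is obtained from $\sigma$ by replacements $12\to21$ and $1\to2$. Hence $\Phi_{\tilde\sigma}\le\Phi_\sigma$.

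By (2), the word $\sigma^L(\alpha)$ of length $L$ with $s_k=\lceil k\alpha\rceil$ belongs to $\mathcal L(\alpha)$ and has the largest prefix counts there. Therefore all words in $\mathcal L(\alpha)$ of length at most $L$ are admissible exactly when

$$\Phi_{\sigma^l(\alpha)}(\infty)>0\qquad\text{for all }1\le l\le L.$$

These quantities are nonincreasing in $\alpha$, so $\gamma^*$ is nondecreasing.

Since $\Phi_2<\Phi_1$ at finite points, Theorem 5.1 has no exception here. Thus $\gamma^*$ jumps at every rational and is strictly increasing. Lower semicontinuity gives left continuity. The jumps account for the whole increase, because the range over each compact interval has measure zero.

At $\alpha=\frac12$, the words $\sigma^L$ are the prefixes of $2121\cdots$. The values $\Phi_{\sigma^L}(\infty)$ decrease to the fixed point $y(\mu)$ of the contraction $\Phi_2\circ\Phi_1$. This fixed point is continuous and strictly decreasing in $\mu$. The critical level is therefore given by $y(\mu)=0$, that is, by $\mu=g(1)=1/(1+a^2)$.

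For fixed $L$ and $\alpha$ slightly above $\frac12$, the word $\sigma^L(\alpha)$ is a prefix of $2\,2121\cdots$. By the uniform estimate (11), $\gamma^*(\frac12+)=\lim_L\gamma_L(\frac12+)$. This level is given by $\Phi_2(y(\mu))=0$, that is, by $y(\mu)=\mu$.

The resulting equation $g(g(\mu+1)-\mu)=\mu$ requires $\mu<1$ and simplifies to the stated cubic. Finally,

$$(1+a^2)^2\mu_+=1-\mu_+^2+\mu_+^3<1,$$

which gives the last inequality. ∎

For $a=2$, equal periods give $\gamma^*=\sqrt5\approx2.236$. An attacker whose timer is faster by any amount forces $\gamma^*>5$. Consequently, fix $\gamma\in(\sqrt5,5]$, a compact range of ratios, and any flow data. For sufficiently fast timers in that range, the game is solvable if and only if $T_1\le T_2$.

The exceptional set in Theorem 4.1 cannot be removed. Take zero flow data, an irrational $\alpha_0$, and $\gamma=\gamma^*(\alpha_0)$. The game is then solvable for $\alpha<\alpha_0$ and lost for $\alpha>\alpha_0$. Distinct values of $\alpha_0$ give distinct levels, so uncountably many levels have an irrational critical ratio.

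## 7. Further Connections with the Literature

The closest results we know concern the Kohmoto model, a scalar discrete Schrödinger operator whose potential follows (3). Bellissard, Iochum, and Testard [12] showed that its spectrum is continuous at irrational $\alpha$ and discontinuous at rational $\alpha$. Beckus, Bellissard, and Thomas [13] described the defects created at a rational by its Farey neighbors. They also proved that the spectrum varies by $O(1/\ell(J))$ on a Farey interval $J$, and that this order is optimal for the spectrum as a whole.

Theorem 5.1 is a game analogue of those discontinuity results and uses the same defects. Here the threshold can also come from a loss of concavity in the attacker's jump problem, as it does in Section 6. Theorem 4.1 relies on the second-order bound $O(\ell(J)^{-2})$, which holds for the critical level in every state dimension. Unbalanced Farey partitions turn this bound into a range of measure zero. We have not found this conclusion in the spectral or control literature.

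Rational locking is known in other settings with special structure. Examples are Ising chains with convex interactions [14] and the joint spectral radius of certain families of pairs of $2\times2$ matrices [15]. Mechanical words also govern compositions of two scalar Kalman filter Riccati maps in [16]. In those works, the word is selected by an optimization. In Theorem 4.1 the timers impose the word, and no ordering between the two Riccati maps is assumed.

## 8. Conclusion and Future Work

We considered linear-quadratic hybrid games with one timer per player and positive definite state weights at jumps. On a compact, uniformly stabilizable range of ratios, for almost every attenuation level and sufficiently fast timers, solvability changes only at finitely many rational ratios. These ratios are unaffected by small modeling errors. At such a ratio, however, an arbitrarily small clock drift can turn a solvable game into a lost one.

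The results do not describe slow timers with nonzero flow data, or games with three or more timers. Those cases remain open, as does the Hausdorff dimension of $\mathcal E$.

## Appendix

**Proof of Lemma 2.1.** The quantity

$$\beta:=\frac{\tau_2-\tau_1+T_1}{T_1+T_2}$$

lies in $[0,1)$ on $\Theta$ and is constant along flows. The next jump belongs to $P_2$ exactly when $T_2-\tau_2\le T_1-\tau_1$, that is, when $\beta+\alpha\ge1$. A jump of $P_1$ adds $\alpha$ to $\beta$, and a jump of $P_2$ adds $\alpha-1$. This proves item 1.

By (3), a word $\sigma$ of length $L$ occurs at position $j$ exactly when the fractional part of $\beta+j\alpha$ lies in

$$U:=\Big[\max_{0\le k\le L}(s_k-k\alpha),\ 1+\min_{0\le k\le L}(s_k-k\alpha)\Big)\subset[0,1).$$

This interval is nonempty exactly when (2) holds.

Suppose that it is nonempty. If $\alpha$ is irrational, the forward orbit of $\beta$ is dense and meets $U$. If $\alpha$ has reduced denominator $d$, the endpoints of $U$ are multiples of $1/d$. The orbit then consists of $d$ equally spaced points, so it again meets $U$. This proves item 2.

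Finally, (2) is the finite system of inequalities

$$\frac{s_k-s_l-1}{k-l}<\alpha<\frac{s_k-s_l+1}{k-l},\qquad 0\le l<k\le L,$$

which proves item 3. ∎
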